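# Attacking Deep Random Networks: The Role of Depth, Dimension & Number of Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Random ReLU networks of bounded depth on $\mathbb R^d$ have adversarial examples at relative distance about $d^{-1/2}$. Wide networks of depth $d^3$ can have none. We locate the transition. For networks of sufficiently large polynomial width and depth $L$, adversarial examples exist when $L\ll\sqrt{d\log d}$ and disappear when $L\gg\sqrt{d\log d}$. Gradient descent finds them, at the optimal distance, up to $L\asymp\sqrt d$. More generally, it finds one perturbation that sets the outputs at $n$ inputs to arbitrary values in $[-1,1]$ whenever $nL^2\lesssim d$, and this is optimal up to one logarithm. For arbitrary widths $m_1,\dots,m_L$, one gradient step succeeds once $L^2(1/d+\sum_l1/m_l)$ is polylogarithmically small.

The analysis of gradient descent has two parts: (a) a path-length bound that confines the attack to a ball, following the treatment of input-optimization games by Patel and Vlatakis-Gkaragkounis; and (b) a proof that the input Jacobian stays well conditioned on a ball of radius $\asymp 1/L$.

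## 1 Introduction

The experiments of Szegedy et al. [2] left the theory of deep learning with a basic task:

> *to explain why a tiny change of the input can reverse a network's prediction.*

Networks with Gaussian weights are the standard test case, because any vulnerability they have is due to the architecture alone.

**Local linearity: what is understood.** Goodfellow, Shlens and Szegedy [3] attributed the phenomenon to nearly linear behavior in high dimension. Daniely and Schacham [4] proved it for random networks with shrinking layers, and Bubeck et al. [5] for two-layer networks. Bartlett, Bubeck and Cherapanamjeri [6] and Montanari and Wu [7] then treated every fixed depth.

**Feature collapse: where the explanation stops.** The width required in [6] grows exponentially with the depth, so at polynomial width that result stops at logarithmic depth. Some restriction is necessary: [6] also shows that suitably wide networks of depth at least $d^3$ are nearly constant on the sphere. This leaves the question:

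> *Up to what depth does a random ReLU network have adversarial examples, and when do gradient methods find them?* (★)

### 1.1 Setting and Main Contribution

We study the network
$$h_0(x)=x,\qquad h_l(x)=(W_lh_{l-1}(x))_+,\qquad f(x)=\langle a,h_L(x)\rangle .$$
Here $W_l\in\mathbb R^{m_l\times m_{l-1}}$ has independent $N(0,2/m_l)$ entries, $m_0=d$, and $a\sim N(0,I)$. All weights are independent. Other variance conventions multiply $f$ by a positive constant. An *adversarial example* for a unit vector $x$ is a point $x'$ with $f(x)f(x')<0$.

**Informal Theorem** (Corollary 3.6 and Theorem 3.7).

- *At sufficiently large polynomial width, the depth threshold for adversarial examples is $\sqrt{d\log d}$. For $L\ll\sqrt d$, gradient descent finds one at distance $O(d^{-1/2})$, which is optimal.*
- *At any polynomial width $m$, a single gradient step finds one for depths up to $\min\{d^{1/2},m^{1/3}\}/\operatorname{polylog}(d)$.*

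**A broader law: many inputs, one perturbation.** Fort [8] observed that a single perturbation can send many images to arbitrary labels. Adversarial reprogramming [9, 10] relies on a related effect. We show that the number of generic inputs whose outputs can be controlled in this way is $d/L^2$, up to one logarithm (Theorems 3.3 and 3.4). Question (★) concerns the depth at which this number falls below one.

### 1.2 Challenges and Our Approach: From Input Games to Deep Attacks

**The starting point.** Patel and Vlatakis-Gkaragkounis [1] study games played over the inputs of frozen random two-layer networks. Their loss is strongly convex-concave in the network outputs, and the Jacobians are well conditioned on a ball. A potential function bounds the length of the trajectory, so it never leaves that ball.

This reduces the success of an attack to a comparison of two lengths. In our setting the path has length about $\sqrt{n/d}$, and we prove that the ball has radius about $1/L$. Comparing them gives $nL^2\lesssim d$. Three difficulties arise.

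- **No smoothness.** The radius in [1] is a singular value divided by the Lipschitz constant of the Jacobian. A ReLU Jacobian is discontinuous. We use instead a Hölder estimate of order $\sqrt{L|x-x'|}$, together with chaining.
- **A common mode.** A shared perturbation moves all $n$ gradients in a correlated way, and this change can exceed the least singular value. We measure the Jacobian relative to its own covariance, which is large in the same direction.
- **Narrow layers.** Our uniform estimates need large width. For other widths we run the confinement argument across layers, along a single perturbed forward pass.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants.

**Activation patterns.** Let $D_l(x)$ be the diagonal indicator matrix of $W_lh_{l-1}(x)>0$, and put $\Lambda_l=D_lW_l\cdots D_1W_1$. Then $h_l(x)=\Lambda_l(x)x$, and backpropagation returns $\nabla f(x):=\Lambda_L(x)^\top a$. The inputs sharing an activation pattern form a convex set, so
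$$h_L(x+v)-h_L(x)=\int_0^1\Lambda_L(x+sv)v\,ds. \tag{1}$$

**Assumption 2.1** (Generic inputs). The inputs $x_1,\dots,x_n$ are unit vectors, fixed independently of the weights. Their Gram matrix $T$ has spectrum in $[1/\tau,\tau]$.

For one input, $\tau=1$. For $n\le d/2$ uniformly random inputs, $\tau=O(1)$ with high probability.

**Definition 2.2** (Wide network). The network is *wide* if $m_1=\dots=m_L=m\ge(2\tau dL)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. We then put $\gamma=m^{-1/40}$.

**The limiting kernel.** Let $k_1(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)$ be the arc-cosine kernel [11], and let $k$ be its $L$-fold composition. We have $k_1(0)=1/\pi$, $k_1(1)=1$ and $k_1'(t)=\frac12+\frac1\pi\arcsin t$. Hence $k(t)=\sum_{r\ge0}\kappa_rt^r$, with $\kappa_r\ge0$ and $\sum\kappa_r=\sum r\kappa_r=1$. Writing $\hat x=x/|x|$, define
$$\Psi(x)=|x|\bigoplus_{r\ge0}\sqrt{\kappa_r}\,\hat x^{\otimes r},\qquad\text{so that}\qquad\langle\Psi(x),\Psi(x')\rangle=|x||x'|\,k(\langle\hat x,\hat x'\rangle).$$

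**Lemma 2.3** (Kernel geometry). *Let $x,x'\neq0$ have angle $\theta$, and let $t=\cos\theta$.*

1. *$c\min\{\theta,1/L\}^2\le1-k(t)\le C\min\{\theta,1/L\}^2$.*
2. *$0<k'(0)\le1/2$ and $k'(1/\pi)\le2k'(0)$.*
3. *$\Psi$ is $C^1$ away from $0$, its derivative $\Psi'(x)$ is an isometry, and $\|\Psi'(x)-\Psi'(x')\|^2\le6L\theta$.*
4. *If $v,v'$ are orthogonal to $x$ and $x'$, then $\langle\Psi'(x)v,\Psi'(x')v'\rangle=k'(t)\langle v,v'\rangle$.*

**Lemma 2.4** (Finite width). *For a wide network, the following event $\mathcal W$, which depends only on $W_1,\dots,W_L$, has probability at least $1-e^{-d}$. For all $x,x'\ne0$ and all unit $v,v'$,*
$$\big|\langle\Lambda_L(x)v,\Lambda_L(x')v'\rangle-\langle\Psi'(x)v,\Psi'(x')v'\rangle\big|\le\gamma .$$

Both lemmas are proved in Appendix B. On $\mathcal W$, the map $h_L$ is $2$-Lipschitz by (1). Taking $v=x$ and $v'=x'$ gives, for unit $x,x'$,
$$|\langle h_L(x),h_L(x')\rangle-k(\langle x,x'\rangle)|\le\gamma. \tag{2}$$

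**Fact 2.5** (Standard tools; see [12] for (a), (c), (d) and [13] for (b)).

(a) Let $(X_t)$ be a separable centered Gaussian process with variances at most $\sigma^2$ and covering numbers $\mathcal N(u)$ in the $L^2$ distance. The Sudakov and Dudley inequalities state that
$$c\sup_uu\sqrt{\log\mathcal N(u)}\le\mathbb E\sup X_t\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du.$$
Also, $\mathbb P(|\sup X_t-\mathbb E\sup X_t|\ge s)\le2e^{-s^2/2\sigma^2}$.

(b) If centered Gaussian vectors $X,Y\in\mathbb R^M$ satisfy $|\mathbb E(X_i-X_j)^2-\mathbb E(Y_i-Y_j)^2|\le\epsilon$ for all $i,j$, then $|\mathbb E\max X_i-\mathbb E\max Y_i|\le\sqrt{\epsilon\log M}$.

(c) For $n\le q$, the singular values of a standard Gaussian $n\times q$ matrix lie within $\sqrt n+s$ of $\sqrt q$ with probability at least $1-2e^{-s^2/2}$.

(d) For $m$ independent samples from one distribution and a class of sets of VC dimension $v\ge1$, all empirical frequencies lie within $C\sqrt{(v+s)/m}$ of their means with probability at least $1-e^{-s}$.

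## 3 Our Results

Fix a $q$-dimensional subspace $V$ orthogonal to the inputs. It may be their full orthogonal complement, with $q=d-n$, or a frame of pixels on which they vanish. For $p\in V$, let $F(p)=(f(x_i+p))_{i\le n}$. Let $J(p)$ be the $n\times q$ matrix whose rows are the gradients $\nabla f(x_i+p)$ restricted to $V$.

Given targets $y\in\mathbb R^n$, gradient descent on the hidden convex loss $\frac12|F(p)-y|^2$ is
$$p_0=0,\qquad p_{t+1}=p_t-\eta J(p_t)^\top r_t,\qquad r_t=F(p_t)-y,\qquad\eta=\frac1{2nq}. \tag{GD}$$

The natural scale for $J$ is the matrix $S=(k'(T_{ij}))_{ij}=\sum_{r\ge1}r\kappa_rT^{\circ(r-1)}$. By the Schur product theorem, each Hadamard power $T^{\circ j}$ with $j\ge1$ has spectrum in $[1/\tau,\tau]$. Since $k'(0)\le1/2$ and $\operatorname{tr}S=n$,
$$k'(0)\mathbf 1\mathbf 1^\top+\frac1{2\tau}I\preceq S\preceq nI. \tag{3}$$

Put $B(p)=q^{-1/2}S^{-1/2}J(p)$. We call the Jacobian *$R$-stable* if the singular values of $B(0)$ lie in $[0.98,1.02]$ and $\|B(p)-B(0)\|\le0.02$ for all $p\in V$ with $|p|\le R$.

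**Lemma 3.1** (Path length). *Define the potential $P_t=3\sqrt{\tau/q}\,|r_t|$. If the Jacobian is $R$-stable and $P_0\le R$, then for all $t$,*
$$|p_{t+1}-p_t|\le P_t-P_{t+1},\qquad|r_{t+1}|^2\le\Big(1-\frac1{4\tau n}\Big)|r_t|^2 .$$

*Proof.* Suppose both inequalities hold before time $t$, so that $|p_t|+P_t\le R$. Let $u=S^{1/2}r_t$. By (3), $|r_t|/\sqrt{2\tau}\le|u|\le\sqrt n|r_t|$. The next step satisfies
$$|p_{t+1}-p_t|\le1.04\,\eta\sqrt q\,|u|\le P_t, \tag{4}$$
so the segment $[p_t,p_{t+1}]$ lies in the ball of radius $R$.

Let $\bar B$ be the average of $B$ over this segment, and let $M=\bar BB(p_t)^\top$. Stability gives $\|M-I\|\le0.1$, and (1) gives $r_{t+1}=r_t-\eta qS^{1/2}Mu$. Therefore
$$|r_{t+1}|^2\le|r_t|^2-\eta q(1.8-1.21\eta qn)|u|^2\le|r_t|^2-\eta q|u|^2 .$$
This proves the contraction. It also gives $|r_t|-|r_{t+1}|\ge\eta q|u|/(2\sqrt{2\tau})$. Combining this with the first inequality in (4) proves the length bound. ∎

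### 3.1 Multi-Input Attacks

It remains to find the radius of stability. The next lemma is the main estimate.

**Lemma 3.2** (Stable Jacobian). *Suppose that Assumption 2.1 holds, the network is wide, and $q\ge Cn$. There is an absolute constant $c_0\in(0,1/4]$ such that, on $\mathcal W$, the Jacobian is $c_0/(\tau^2L)$-stable with probability at least $1-4e^{-cq/n}$ over $a$.*

**Theorem 3.3** (Gradient descent controls $q/L^2$ inputs). *Suppose that Assumption 2.1 holds, the network is wide, $\delta\in(0,1)$, and*
$$q\ge C\tau^5\,nL^2\log(2/\delta).$$
*With probability at least $1-\delta$, simultaneously for all $y\in[-1,1]^n$, (GD) converges to a point $p_\infty$ with*
$$f(x_i+p_\infty)=y_i\ \text{ for all } i,\qquad|p_\infty|\le C\sqrt{\tau n\log(2/\delta)/q}.$$
*Moreover, $|p_\infty|\le1/4$ and $|r_t|^2\le e^{-t/(4\tau n)}|r_0|^2$.*

The converse allows perturbations in every direction and places no restriction on the algorithm.

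**Theorem 3.4** (No attack controls many more). *Suppose that Assumption 2.1 holds and the network is wide. Fix $y\in\{\pm1\}^n$ with $\sum y_i=0$. With probability at least $1-3e^{-d}$, every $p\in\mathbb R^d$ with $|p|\le1/4$ satisfies*
$$\min_i\,y_if(x_i+p)\le C\sqrt{\frac{\tau d\log(2nL)}{nL^2}} .$$

For bounded $\tau$ and fixed $\delta$, all sign patterns can thus be imposed with unit margin when $nL^2\le cd$. For $n\ge2$ this fails when $nL^2\ge Cd\log d$; if $n$ is odd, discard one input. The proofs are in Appendix C.

### 3.2 The Depth Threshold

For one input we determine how far the output can move at each scale. Let $\omega(u)=u$ for $u\le1$ and $\omega(u)=\sqrt{1+\log u}$ for $u\ge1$.

**Theorem 3.5** (Robustness profile). *Let the network be wide, $d\ge C$, $|x|=1$ and $\epsilon\in[1/d,2]$. With probability at least $1-Ce^{-cd}$, for both choices of sign,*
$$c\,\frac{\sqrt d}{L}\,\omega(L\epsilon)\ \le\max_{|x'|=1,\ |x'-x|\le\epsilon}\pm\big(f(x')-f(x)\big)\ \le\ C\,\frac{\sqrt d}{L}\,\omega(L\epsilon).$$

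**Corollary 3.6** (Answer to (★)). *Consider wide networks with $d\to\infty$ and a fixed unit input $x$ in each dimension.*

1. *If $L=o(\sqrt d)$, the distance to the nearest adversarial example is of order $d^{-1/2}$ in probability, and (GD) finds one at a distance of that order.*
2. *If $L=o(\sqrt{d\log d})$, then with probability tending to one there is an adversarial example within distance $d^{-1/4}$.*
3. *If $L/\sqrt{d\log d}\to\infty$, then with probability tending to one $f$ has constant sign on $\mathbb R^d\setminus\{0\}$.*

Our last result does not assume a wide network.

**Theorem 3.7** (Arbitrary widths). *Let $N=d+\sum_lm_l$ and $\Gamma=1/d+\sum_l1/m_l$. Put $\lambda=C_1\sqrt{\log N}$ for a large absolute constant $C_1$. Suppose that $L^2\Gamma\le c/\log^4N$, and fix a unit vector $x$. With probability at least $1-1/N$,*
$$x'=x-5\lambda\,\operatorname{sign}(f(x))\,\frac{\nabla f(x)}{|\nabla f(x)|^2}$$
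*is an adversarial example, and $|x'-x|\le20\lambda/\sqrt d$.*

The proofs are in Appendix D.

## 4 Conclusion & Future Directions

Depth shrinks the region in which the input Jacobian is stable to radius $1/L$, while the distance an attack must travel stays the same. The table summarizes the consequences at polynomial width.

| | Earlier work [6, 7] | This paper |
|---|---|---|
| Gradient attack, width $m$ | at most logarithmic depth | depth $\min\{d^{1/2},m^{1/3}\}/\operatorname{polylog}d$ |
| Gradient attack, wide network | at most logarithmic depth | depth $c\sqrt d$ |
| No adversarial examples, wide network | depth at least $d^3$ | depth $\gg\sqrt{d\log d}$, sharp |
| Inputs controlled at once | one | $d/L^2$, sharp up to a logarithm |

Two questions remain.

- **Narrow networks.** The sharp threshold and the multi-input results assume width $(2\tau dL)^{C_0}$, with a large exponent that we have not optimized. We do not know whether the term $m^{1/3}$ is necessary.
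- **The logarithmic window.** For $\sqrt d\ll L\ll\sqrt{d\log d}$ we prove that adversarial examples exist, but give no efficient way to find them.

## References

[1] D. Patel, E.-V. Vlatakis-Gkaragkounis. Solving neural min-max games: The role of architecture, initialization & dynamics. NeurIPS 2025.

[2] C. Szegedy et al. Intriguing properties of neural networks. ICLR 2014.

[3] I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. ICLR 2015.

[4] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS 2020.

[5] S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. NeurIPS 2021.

[6] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS 2021.

[7] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. Mathematical Statistics and Learning, 2023.

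[8] S. Fort. Multi-attacks: Many images + the same adversarial attack → many target labels. arXiv, 2023.

[9] G. Elsayed, I. Goodfellow, J. Sohl-Dickstein. Adversarial reprogramming of neural networks. ICLR 2019.

[10] M. Englert, R. Lazić. Adversarial reprogramming revisited. NeurIPS 2022.

[11] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv, 2005.

[14] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML 2019.

[15] G. De Palma, B. Kiani, S. Lloyd. Adversarial robustness guarantees for random deep neural networks. ICML 2021.

[16] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS 2016.

[17] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML 2019.

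[18] D. Balduzzi et al. The shattered gradients problem. ICML 2017.

[19] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[20] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR 2021.

[21] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT 2018.

[22] J. Cocola. Signal recovery with non-expansive generative network priors. NeurIPS 2022.

## A Further Discussion of Prior Work

**Confinement arguments.** Bounding the length of a trajectory to preserve the conditioning of a Jacobian is an established method for training weights; see [14]. Its use over the inputs of random networks, with a hidden convex loss, is taken from [1]. That paper treats smooth two-layer networks. Its examples include perturbations shared across inputs, but it does not study how many inputs can be controlled or the depth at which attacks fail.

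**Attacks on random networks.** Besides [4–7], the closest work is [15], which bounds the distance to the decision boundary from below in the infinite-width limit using Dudley's inequality. The upper bound in Theorem 3.5 uses the same tool, with attention to depth. The Gaussian conditioning in Theorem 3.7 is the method of [7]. Our contribution there is a recursion whose errors add over the layers. Englert and Lazić [10] construct an explicit adversarial program for two-layer networks of width at most $d$. They measure accuracy on a data model, which is a different criterion from ours.

**Deep kernels.** The power-series description of $k$ is from [16], the $L^{-2}$ collapse of correlations appears in [17], and the decorrelation of gradients with depth was studied in [18]. Perturbation and concentration estimates with polynomial dependence on depth appear in [19, 20], in the context of training weights. The first step in the proof of Lemma 2.4 is the weight distribution condition of [21], restricted to the ranges of earlier layers as in [22].

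## B Proofs about the Kernel & Wide Networks

> Each layer shrinks a small angle $\theta$ by about $\theta^2$ and changes a fraction of about $\theta$ of the activations. Both effects become significant at $\theta\asymp1/L$.

### B.1 Proof of Lemma 2.3

Let $t_0=t$ and $t_{l+1}=k_1(t_l)$. Since $0\le k_1'\le1$ and $k_1(1)=1$, the sequence $t_l$ is nondecreasing. By the chain rule,
$$k'(t)=\prod_{l<L}\Big(1-\frac{\arccos t_l}{\pi}\Big)\ge1-\frac{L\theta}{\pi}. \tag{5}$$

**Item 1.** For $\theta\le1/L$, integrating (5) gives $1-k(t)\ge(1-1/\pi)(1-t)$. For larger $\theta$, use the monotonicity of $k$.

For the upper bound, first note that $1-k(t)\le1-t\le\theta^2/2$. Next let $e_l=1-t_l$. Since $\arccos s\ge\sqrt{2(1-s)}$,
$$e_l-e_{l+1}=\frac1\pi\int_{t_l}^1\arccos s\,ds\ge0.3\,e_l^{3/2}.$$
Hence $e_{l+1}^{-1/2}\ge e_l^{-1/2}+0.15$, and $e_L\le45/L^2$.

**Item 2.** Take $t_0=0$, so that $t_1=1/\pi$. The first factor in (5) is $1/2$, and the others lie in $[1/2,1]$. Moreover, $k'(1/\pi)/k'(0)=k_1'(t_L)/k_1'(0)\le2$.

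**Items 3 and 4.** The derivative of $x\mapsto|x|\hat x^{\otimes r}$ scales the radial direction by $1$ and tangential directions by $\sqrt r$, with orthogonal images. Since $\sum\kappa_r=\sum r\kappa_r=1$, the series of derivatives converges uniformly, and $\Psi'(x)$ is an isometry.

For $|t|<1$, differentiating $|x||x'|k(t)$ once in each variable gives
$$\langle\Psi'(x)v,\Psi'(x')v'\rangle=k'\langle v,v'\rangle+(k-tk')\langle\hat x,v\rangle\langle\hat x',v'\rangle+k''\langle\hat x'-t\hat x,v\rangle\langle\hat x-t\hat x',v'\rangle .$$
Item 4 follows, by continuity when $|t|=1$.

For $0\le t<1$ we have $0\le k-tk'\le(1-t)+(1-k')$. Convexity of $k'$ on $[0,1]$ gives $k''(1-t^2)\le2(1-k')$. So for unit $v$, by (5),
$$\tfrac12|\Psi'(x)v-\Psi'(x')v|^2\le4(1-k')+(1-t)\le3L\theta .$$
For $t<0$, the claimed bound exceeds the trivial bound $4$. ∎

### B.2 Proof of Lemma 2.4

Put $\epsilon=m^{-1/4}$.

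**Step 1: one layer.** Let $w_1,\dots,w_m$ be independent standard Gaussian vectors, and let $E$ be a fixed subspace of dimension at most $2d$. We claim that, with probability at least $1-3e^{-m^{1/4}}$, all $h,h',u,u'\in E$ satisfy
$$\Big|\frac2m\sum_i\mathbf 1_{\langle w_i,h\rangle>0}\mathbf 1_{\langle w_i,h'\rangle>0}\langle w_i,u\rangle\langle w_i,u'\rangle-u^\top Q_{h,h'}u'\Big|\le\epsilon|u||u'|, \tag{6}$$
where $Q_{h,h'}=2\,\mathbb E[\mathbf 1_{\langle w,h\rangle>0}\mathbf 1_{\langle w,h'\rangle>0}ww^\top]$.

The bilinear form is symmetric, so it suffices to treat $u=u'$ of unit length. Consider the sets $\{\langle w,u\rangle^2>s\}$ and their intersections with two halfspaces. They form a class of VC dimension $O(d)$. By Fact 2.5(c,d), their frequencies and the sample covariance on $E$ are all accurate to $Cm^{-3/8}$, with the stated probability.

Set $b=m^{1/10}$ and integrate over $s\in[0,b]$. With $\langle w,u\rangle^2$ replaced by $\min\{\langle w,u\rangle^2,b\}$, the error is at most $Cbm^{-3/8}$, with or without the two indicators. The discarded part of the empirical average is at most
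$$\frac1m\sum_i\big(\langle w_i,u\rangle^2-\min\{\langle w_i,u\rangle^2,b\}\big)\le\mathbb E(g^2-b)_++Cbm^{-3/8},\qquad g\sim N(0,1).$$
The total error is $O(m^{-11/40})$, which proves (6).

By Sauer's lemma applied layer by layer, $\Lambda_{l-1}(\cdot)$ takes at most $(m+1)^{dL}$ values. Condition on the earlier layers, and apply (6) to the rows of $\sqrt{m/2}\,W_l$ for every subspace $E=\operatorname{range}\Lambda_{l-1}(x)+\operatorname{range}\Lambda_{l-1}(x')$. The total failure probability is at most $3L(m+1)^{2dL}e^{-m^{1/4}}\le e^{-d}$.

**Step 2: propagation.** If $h,h'\neq0$ have angle $\phi$, then
$$Q_{h,h}=I,\qquad h^\top Q_{h,h'}h'=|h||h'|k_1(\cos\phi),\qquad\|I-Q_{h,h'}\|\le2\phi/\pi .$$
The last bound holds because $I-Q_{h,h'}$ is twice the Gaussian second moment over a wedge of probability $\phi/2\pi$.

The first identity and (6) give $\big||\Lambda_l(x)v|^2-1\big|\le2L\epsilon$ for unit $v$. Let $\theta_l$ be the angle between $h_l(x)$ and $h_l(x')$. The second identity gives $|\cos\theta_l-k_1(\cos\theta_{l-1})|\le3\epsilon$. As $k_1$ is $1$-Lipschitz and $k_1(t)\ge t$,
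$$|\langle h_L(x),h_L(x')\rangle-\langle\Psi(x),\Psi(x')\rangle|\le CL\epsilon|x||x'|,\qquad\theta_l\le\theta_0+C\sqrt{L\epsilon}. \tag{7}$$
By the third bound, $\langle\Lambda_l(x)v,\Lambda_l(x')v\rangle$ changes by at most $C(\theta_{l-1}+\epsilon)$ at layer $l$. Therefore
$$\|\Lambda_L(x)-\Lambda_L(x')\|^2\le CL(\theta_0+\sqrt{L\epsilon}). \tag{8}$$

**Step 3: derivatives.** By homogeneity we may take $x,x'$ to be unit vectors. Let $s=\epsilon^{1/4}$. By (1) and (8), $\Lambda_L(x)v$ is within $CL\sqrt s$ of $(h_L(x+sv)-h_L(x))/s$. The same holds for $\Psi$, by Lemma 2.3(3). By (7), the inner products of the corresponding difference quotients differ by at most $CL\epsilon/s^2$. The total error is at most $CLm^{-1/32}\le\gamma$. ∎

## C Proofs for Multi-Input Attacks

Throughout this appendix we condition on hidden weights in $\mathcal W$. Then $f$ and its gradients are centered Gaussian processes in $a$.

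### C.1 Proof of Lemma 3.2

> We split the features according to how many factors of the input they contain. Components with at least one factor are nearly independent across inputs. The component with none is the common mode, and the rank-one term in (3) absorbs all of it except a single Gaussian variable.

**Step 1: the center.** By Lemmas 2.3(4) and 2.4, the covariance of the $nq$ entries of $J(0)$ is entrywise within $\gamma$ of $S\otimes I$. By (3), the covariance $\Sigma$ of the entries of $S^{-1/2}J(0)$ satisfies $\|\Sigma-I\|\le2\tau nq\gamma$.

Write these entries as $\Sigma^{1/2}$ applied to a standard Gaussian matrix $G$. Then
$$\|S^{-1/2}J(0)-G\|_F\le2\tau nq\gamma\|G\|_F\le0.001\|G\|.$$
By Fact 2.5(c), the singular values of $B(0)$ lie in $[0.98,1.02]$ with probability at least $1-2e^{-cq}$.

**Step 2: the limiting increment.** Let $R=c_0/(\tau^2L)$ and $\mathcal E=\{\alpha\in\mathbb R^n:\alpha^\top S\alpha\le1\}$. By (3), every $\alpha\in\mathcal E$ satisfies
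$$|\alpha|^2\le2\tau,\qquad\Big|\sum_i\alpha_i\Big|\le\min\{k'(0)^{-1/2},\sqrt{2\tau n}\}. \tag{9}$$
The quantity $\sqrt q\sup_{|p|\le R}\|B(p)-B(0)\|$ is the supremum of
$$Y(\alpha,p,v)=\Big\langle a,\sum_i\alpha_i\big(\Lambda_L(x_i+p)-\Lambda_L(x_i)\big)v\Big\rangle$$
over $\alpha\in\mathcal E$ and $p,v\in V$ with $|p|\le R$, $|v|\le1$. Define $Y_\infty$ in the same way, with $\Psi'$ in place of $\Lambda_L$ and an isonormal Gaussian process in place of $a$.

For every unit $x\perp V$, we have $|x+p|=\rho:=\sqrt{1+|p|^2}$. Expand $(x+p)^{\otimes r}$ into its $2^r$ terms. These lie in mutually orthogonal tensor products of $V^\perp$ and $V$. After permuting tensor factors,
$$\Psi(x+p)=\bigoplus_{j\ge0}x^{\otimes j}\otimes\Psi_j(p),\qquad\Psi_0(p)=\bigoplus_{r\ge0}\sqrt{\kappa_r}\,\rho^{1-r}p^{\otimes r},$$
where the maps $\Psi_j$ do not depend on $x$. The angle between $x+p$ and $x+p'$ is at most $|p-p'|$, so Lemma 2.3(3) gives
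$$\sum_j\big|(\Psi_j'(p)-\Psi_j'(p'))v\big|^2\le6L|p-p'||v|^2. \tag{10}$$
We split $Y_\infty$ into three processes.

*The components $j\ge1$.* The map $\alpha\mapsto\sum\alpha_ix_i^{\otimes j}$ has norm at most $\sqrt\tau$. By (9) and (10), the $L^2$ distance of this process is at most
$$C\tau\sqrt{LR}\left(\frac{|\alpha-\alpha'|}{\sqrt{2\tau}}+|v-v'|+\sqrt{\frac{|p-p'|}R}\right).$$
The metric in parentheses has bounded diameter and covering numbers at most $(C/u)^{n+3q}$. By Dudley's inequality, the expected supremum is at most $C\tau\sqrt{LRq}$.

*The component $j=0$, $r=0$.* This is one standard Gaussian variable multiplied by $\sqrt{\kappa_0}(\sum\alpha_i)\langle p,v\rangle/\rho$. Its expected supremum is at most $R\sqrt{2\tau n}$.

*The components $j=0$, $r\ge1$.* On $|p|\le1/4$, the second derivative of $\rho^{1-r}p^{\otimes r}$ has norm at most $Cr^24^{-r}$. The second derivative of the weighted direct sum therefore has squared norm at most
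$$C\sum_{r\ge1}\kappa_rr^416^{-r}\le Ck'(1/\pi)\le Ck'(0),$$
by Lemma 2.3(2). Dudley's inequality in $(p,v)$ gives a bound of $CR\sqrt{k'(0)q}$ before multiplication by $\sum\alpha_i$. By (9), the expected supremum is at most $CR\sqrt q$.

Adding the three bounds gives $\mathbb E\sup Y_\infty\le C\sqrt{c_0q}$.

**Step 3: back to finite width.** The process $Y$ depends on $p$ only through the joint activation pattern of $x_1+p,\dots,x_n+p$. By Sauer's lemma, there are at most $(nm+1)^{dL}$ such patterns. Choose one $p$ for each pattern that occurs in the ball. Choose also $1/4$-nets of $\mathcal E$, in its own norm, and of the unit ball of $V$.

We obtain an index set of size $M\le9^{n+q}(nm+1)^{dL}$, on which the maximum of $Y$ is at least half of $\sup Y$. By Lemma 2.4 and (9), the covariances of $Y$ and $Y_\infty$ differ by at most $8\tau n\gamma$. Fact 2.5(b) gives
$$\mathbb E\sup Y\le2\,\mathbb E\sup Y_\infty+2\sqrt{32\tau n\gamma\log M}\le C\sqrt{c_0q}+1\le0.01\sqrt q,$$
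provided $c_0$ is small enough.

Finally, by (9) and Lemmas 2.3(3) and 2.4, every variance of $Y$ is at most $2\tau n(6LR+4\gamma)\le n$. By concentration, $\sup Y\le0.02\sqrt q$ with probability at least $1-2e^{-cq/n}$. ∎

### C.2 Proof of Theorem 3.3

By (2), the covariance of $F(0)$ has trace at most $2n$. So $|F(0)|\le C\sqrt{n\log(2/\delta)}$ with probability at least $1-\delta/2$. On this event, for every $y\in[-1,1]^n$,
$$P_0\le C\sqrt{\tau n\log(2/\delta)/q}\le c_0/(\tau^2L),$$
by the assumption on $q$. The same assumption makes the combined failure probability of Lemmas 2.4 and 3.2 at most $\delta/2$.

Lemma 3.1 now shows that the trajectory has length at most $P_0$ and that the residual decays as stated. Hence $p_t$ converges, and $F(p_\infty)=y$ by continuity. ∎

### C.3 Proof of Theorem 3.4

> Balanced labels cancel the common mode. What remains has size $1/L$ per input and adds up like an orthogonal sum.

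Let $\rho_i=|x_i+p|\in[3/4,5/4]$ and $z_i=(x_i+p)/\rho_i$. We claim that for all $r\ge1$,
$$\Big|\sum_iy_iz_i^{\otimes r}\Big|\le3\sqrt{\tau n}. \tag{11}$$
Telescoping gives
$$z_i^{\otimes r}=(p/\rho_i)^{\otimes r}+\sum_{j=0}^{r-1}(p/\rho_i)^{\otimes j}\otimes(x_i/\rho_i)\otimes z_i^{\otimes(r-1-j)} .$$
For any vectors $w_i$, Assumption 2.1 gives $|\sum x_i\otimes w_i|^2\le\tau\sum|w_i|^2$. So the $j$th term contributes at most $\frac433^{-j}\sqrt{\tau n}$ to (11). These contributions sum to at most $2\sqrt{\tau n}$.

For the first term, let $\rho=\sqrt{1+|p|^2}$. Then $|\rho_i-\rho|\le2|\langle x_i,p\rangle|$. Using $\sum y_i=0$,
$$|p|^r\Big|\sum_iy_i(\rho_i^{-r}-\rho^{-r})\Big|\le\tfrac43\,r3^{-r}\sum_i|\rho_i-\rho|\le\sum_i|\langle x_i,p\rangle|\le\sqrt{\tau n}.$$
This proves (11).

The sum in (11) vanishes for $r=0$. Hence $|\sum y_i\Psi(z_i)|^2\le9\tau n(1-k(0))\le C\tau n/L^2$, by Lemma 2.3(1). By (2), the vector $U(p)=\sum y_ih_L(z_i)$ has norm at most $\sigma:=C\sqrt{\tau n}/L$. It is also $3n$-Lipschitz in $p$.

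Dudley's inequality and concentration give, with probability at least $1-2e^{-d}$,
$$\sup_{|p|\le1/4}\langle a,U(p)\rangle\le C\sigma\sqrt{d\log(2nL)} .$$
If $\min_iy_if(x_i+p)=\mu>0$, then homogeneity gives $\langle a,U(p)\rangle\ge\frac45n\mu$. The theorem follows. ∎

## D Proofs for the Depth Threshold

### D.1 Proofs of Theorem 3.5 and Corollary 3.6

Condition on $\mathcal W$. On the sphere, the $L^2$ distance of the process $f$ is $|h_L(z)-h_L(z')|$. By Lipschitz continuity, (2) and Lemma 2.3(1), it is at most $C\min\{|z-z'|,1/L\}$. It is at least $c\min\{|z-z'|,1/L\}$ whenever $|z-z'|\ge(dL)^{-2}$.

For $s\le\epsilon$, the cap of radius $\epsilon$ is covered by $(C\epsilon/s)^d$ balls of radius $s$. It also contains at least $(c\epsilon/s)^{d-1}$ points that are $s$-separated.

Let $s_0=\min\{\epsilon,1/L\}$. Apply Dudley's inequality, and apply Sudakov's at a small constant multiple of $s_0$. The expected maximum of $\pm(f(x')-f(x))$ is then bounded above and below by constant multiples of
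$$s_0\sqrt{d\log(e\epsilon/s_0)}=\sqrt d\,\omega(L\epsilon)/L .$$
The variances are at most $Cs_0^2$, so concentration proves Theorem 3.5.

For the corollary, note that on $\mathcal W$ the value $f(x)$ is centered Gaussian with variance within $\gamma$ of $1$. Thus $|f(x)|$ is bounded away from $0$ and $\infty$ in probability.

1. Apply Theorem 3.3 with $n=1$, $V=x^\perp$ and $y=-\operatorname{sign}f(x)$. For the lower bound on the distance, use Theorem 3.5 and $\omega(u)\le u$. Normalizing an adversarial example preserves its sign and at most doubles its distance to $x$.
2. Take $\epsilon=d^{-1/4}$. The quantity $\sqrt d\,\omega(L\epsilon)/L$ is at least $d^{1/6}$ when $L\le d^{1/3}$, and at least $c\sqrt{d\log d}/L$ otherwise. It therefore tends to infinity.
3. Take $\epsilon=2$. The oscillation of $f$ on the sphere is $O(\sqrt{d\log L}/L)=o(1)$. Homogeneity extends the conclusion to all nonzero inputs. ∎

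### D.2 Proof of Theorem 3.7

> We follow two quantities through the layers: the size of the perturbation and its first-order effect on the output. While the first stays small, the second is nearly conserved, and this in turn keeps the first small.

Write $h_l,D_l$ for the quantities at $x$, and put $z_l=W_lh_{l-1}$. The backward pass is $b_L=a$, $u_l=D_lb_l$ and $b_{l-1}=W_l^\top u_l$. Thus $b_0=\nabla f(x)$ and $\langle b_l,h_l\rangle=\langle u_l,z_l\rangle=f(x)$. Define
$$\Delta_l=h_l(x')-h_l,\qquad s_l=\langle b_l,\Delta_l\rangle,\qquad\vartheta=C_2\lambda\sqrt\Gamma .$$
Then $s_0=-5\lambda\operatorname{sign}f(x)$ and $s_L=f(x')-f(x)$.

The constant $C_2\ge1$ is chosen at the end, and the constants $C$ below do not depend on it. We have $\lambda/\sqrt{m_l}\le\vartheta$. By choosing $c$ small in the hypothesis, we can make $L\lambda^3\vartheta$ smaller than any given absolute constant.

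**Step 1: conditioning.** Reveal the weights through the forward pass at $x$, then the backward pass, then the forward pass at $x'$. Each query is linear in one Gaussian matrix and is determined by earlier answers. The component of that matrix orthogonal to the queries therefore remains an independent Gaussian.

Let $\sigma_l=\sqrt{2/m_l}$, and let $\Pi_l$ be the projection onto $h_l^\perp$. On an enlarged probability space, there are independent standard Gaussian vectors $g_l,\xi_l,\zeta_l\in\mathbb R^{m_l}$, with $\xi_L=a$, such that
$$z_l=\sigma_l|h_{l-1}|g_l,\qquad b_l=\frac{f(x)}{|h_l|^2}h_l+\beta_l\Pi_l\xi_l,\qquad W_l\Delta_{l-1}=\alpha_lz_l+\mu_lu_l+\nu_l\zeta_l .$$
The coefficients are
$$\beta_L=1,\qquad\beta_{l-1}=\sigma_l|u_l|,\qquad\alpha_l=\frac{\langle h_{l-1},\Delta_{l-1}\rangle}{|h_{l-1}|^2},\qquad\nu_l=\sigma_l|\Pi_{l-1}\Delta_{l-1}|.$$
Taking the inner product with $u_l$ determines $\mu_l$:
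$$s_{l-1}=\alpha_lf(x)+\mu_l|u_l|^2+\nu_l\langle u_l,\zeta_l\rangle. \tag{12}$$

**Step 2: a typical event.** Let $\varphi(z,w)=(z+w)_+-z_+-\mathbf 1_{z>0}w$, applied coordinatewise. It is positively homogeneous and $1$-Lipschitz in $w$. It satisfies $|\varphi(z,w)|\le|w|$ and vanishes when $|w|<|z|$.

With probability at least $1-1/N$, we have $|\Pi_0\xi_0|\ge\sqrt d/2$, and the following hold in every layer $l\ge1$. We drop the index $l$ and write $m=m_l$.

- The squared norms of $Dg,D\xi,D\zeta$ are within $\lambda\sqrt m$ of $m/2$. Their pairwise inner products are at most $\lambda\sqrt m$ in absolute value. All coordinates of $g,\xi,\zeta$ are at most $\lambda$ in absolute value.
- The set $I=\{i:|g_i|\le C_3\lambda\vartheta\}$ has at most $2C_3\lambda\vartheta m$ elements. Here $C_3$ is a large absolute constant, independent of $C_2$.
- $\sup_{0\le\nu\le4\vartheta}|\langle\xi,\varphi(g,\nu\zeta)\rangle|\le C\lambda\vartheta\sqrt m$.

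The first two follow from Gaussian tails and Bernstein's inequality, since $\lambda\le\sqrt m$ and $\lambda\vartheta m\ge\lambda^2$. For the third, condition on $g$ and $\zeta$ with $|\zeta|\le2\sqrt m$. The process vanishes at $\nu=0$ and has $L^2$ distance at most $2\sqrt m|\nu-\nu'|$, so Fact 2.5(a) applies.

On this event, $|h_l|^2/|h_{l-1}|^2$ is within $2\lambda/\sqrt{m_l}$ of $1$. Hence $|h_l|\in[1/2,2]$ and $|f(x)|\le3\lambda$.

If $\beta_l\le2$, then $b_l=\beta_l\xi_l+\chi_lh_l$ with $|\chi_l|\le C\lambda$, and so $|\beta_{l-1}-\beta_l|\le C\lambda/\sqrt{m_l}$. Downward induction gives $\beta_l\in[1/2,2]$ for all $l$. Consequently,
$$|u_l|^2\asymp m_l,\qquad\|b_l\|_\infty\le C\lambda,\qquad|\langle u_l,\zeta_l\rangle|\le C\lambda\sqrt{m_l},\qquad|\langle h_l,\zeta_l\rangle|\le C\lambda. \tag{13}$$
Also $|b_0|\ge\sqrt d/4$, so $|\Delta_0|\le20\lambda/\sqrt d$.

**Step 3: one layer.** Suppose that $|\Delta_{l-1}|\le\vartheta$ and $|s_{l-1}|\le6\lambda$. Then $|\alpha|\le2\vartheta$ and $\nu\le\sigma\vartheta$. By (12) and (13), $|\mu|\le C\lambda/m$. We can write
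$$\Delta_l=DW_l\Delta_{l-1}+e=\alpha h_l+\mu u+\nu D\zeta+e,\qquad e=\varphi\big((1+\alpha)z,\ \mu u+\nu\zeta\big).$$
The coordinates of $\mu u$ and $\nu\zeta$ are at most $C\lambda\vartheta/\sqrt m$ in absolute value. For large $C_3$, both $e$ and $e^0:=\varphi((1+\alpha)z,\nu\zeta)$ are therefore supported on $I$. On $I$, the coordinates of $h_l$, $e$ and $e^0$ are also $O(\lambda\vartheta/\sqrt m)$.

Expand $|\Delta_l|^2$. The terms are bounded as follows.

- Those involving $e$ total at most $C|I|\lambda^2\vartheta^2/m\le C\lambda^3\vartheta^3$.
- $\alpha^2|h_l|^2+\nu^2|D\zeta|^2\le(1+2\lambda/\sqrt m)|\Delta_{l-1}|^2$.
- $\mu^2|u|^2\le C\lambda^2/m$.
- By (13) and $\langle h_l,u\rangle=f(x)$, the remaining cross terms total at most $C(\lambda^2\vartheta/m+\lambda\vartheta^2/\sqrt m)$.

Since $\lambda/\sqrt m\le\vartheta$, we obtain
$$|\Delta_l|^2\le|\Delta_{l-1}|^2+C\lambda^2/m_l+C\lambda^3\vartheta^3. \tag{14}$$

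Next,
$$s_l-s_{l-1}=\langle b_l,e\rangle=\langle b_l,e-e^0\rangle+\chi_l\langle h_l,e^0\rangle+\beta_l\langle\xi,e^0\rangle .$$
The first term is at most $|I||\mu|\|b_l\|_\infty^2\le C\lambda^4\vartheta$ in absolute value, and the second is at most $C\lambda^4\vartheta^3$. By homogeneity, $e^0=(1+\alpha)\sigma|h_{l-1}|\,\varphi(g,\nu'\zeta)$ for some $\nu'\in[0,4\vartheta]$. So the third term is at most $C\lambda\vartheta$. Therefore
$$|s_l-s_{l-1}|\le C\lambda^4\vartheta. \tag{15}$$

**Step 4: closing the induction.** Summing (14) and (15) up to layer $l$ gives
$$|\Delta_l|^2\le C\lambda^2\Gamma+C(L\lambda^3\vartheta)\vartheta^2\le\vartheta^2,\qquad|s_l-s_0|\le C(L\lambda^3\vartheta)\lambda\le\lambda,$$
once $C_2$ is chosen large and then $c$ small. The hypotheses of Step 3 thus hold at every layer. At the output,
$$\operatorname{sign}(f(x))\,f(x')=|f(x)|+\operatorname{sign}(f(x))\,s_L\le3\lambda-5\lambda+\lambda<0 .\qquad∎$$
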